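# Trading Environments For Observations When Detecting Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When causal mechanisms vary independently across environments, hidden confounding can be detected by testing whether one individual's treatment predicts another's outcome. Environments are scarce, however, and the test must adjust for the covariates of both individuals. We ask at what rate environments can be replaced by further observations within each of them. Consider a binary treatment and outcome, $d$ covariate strata with bounded covariate shift, and $N$ observations per environment. We prove that the number of environments necessary and sufficient to detect a dependence of fixed size is of order
$$1+\frac{d}{N^2}+\frac{d^{3/4}}{N}.$$
In particular, order $d^{3/4}$ observations in total can suffice, although the test conditions on $d^2$ pairs of strata. Combining pairwise tests by Fisher's method needs at least order $d$ observations, whichever independence test is used.

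## 1 Introduction

An observational estimate of a treatment effect is credible only if the adjustment set contains all confounders. A single dataset cannot confirm this. Karlsson and Krijthe [2023] showed that data from several environments, such as hospitals, can put it to a test. If the causal mechanisms vary independently and nothing is omitted, then a patient's outcome is independent of the treatment given to a second patient in the same hospital, conditional on the first patient's treatment and the covariates of both.

Their experiments show two difficulties. The test often needs many environments, and it loses power as covariates are added. They leave open whether the first difficulty is inherent.

We study how the two are linked. Suppose that an analyst adjusts for diagnosis, age group and comorbidities, which together define many strata. The analyst cannot recruit more hospitals but can request more records from each. *At what rate can observations be exchanged for environments?* The outlook seems poor. Pairs from one hospital are dependent, a small hospital's mechanisms cannot be estimated, and the number of conditioning cells is the square of the number of strata. Nevertheless, detection turns out to be possible while most strata are still empty.

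**Contributions** We determine, up to a constant factor, the number of environments needed for every environment size and number of strata (Sec. 4, Theorem 1). The same number suffices for independencies among any fixed number of individuals (Theorem 2). We examine the assumptions (Sec. 4.1) and give a polynomial-time test that attains the bound (Sec. 4.2). Finally, we prove that the existing pair-splitting procedure cannot attain it, and that checking an adjustment set can take polynomially fewer observations than using it (Sec. 5).

## 2 Problem setting

An observation $Z=(X,T,Y)$ consists of a stratum $X\in[d]=\{1,\dots,d\}$, a treatment $T\in\{\pm1\}$ and an outcome $Y\in\{\pm1\}$. An arbitrary variable $U$ is unobserved. Each of $K$ environments independently draws a distribution $P_k$ for $Z$, and supplies $N\ge2$ i.i.d. observations from it. We write $P_E$ for a generic draw and call its law a *model*.

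**Assumption 1 (Independent Causal Mechanisms).** All environments share a DAG in which $X$ and $U$ precede $T$, and $T$ precedes $Y$. The mechanisms $\Theta_X,\Theta_U,\Theta_T,\Theta_Y$ are mutually independent random variables.

A model is *unconfounded* if at least one of the edges $U\to T$ and $U\to Y$ is absent. In that case, two observations from one environment satisfy
$$T_2\perp Y_1\mid T_1,X_1,X_2 \tag{1}$$
by the d-separation in Theorem 1 of Karlsson and Krijthe [2023]. Here and below, probabilities without a subscript average over the environment.

**Assumption 2 (Bounded Covariate Shift).** There are a known distribution $\nu$ on $[d]$ and a known constant $C\ge1$ such that, almost surely, $P_E(X=x)\le C\nu(x)$ for all $x$.

The reference $\nu$ could come from a census, and it only needs to be an upper bound up to the factor $C$. We assume no smoothness, no parametric form, and no bound on the number of environment types.

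**Definition 1 (Cross-sample dependence).** Take $r$ observations from one environment. Let $A,B,W$ be disjoint subvectors of $(T_1,Y_1,\dots,T_r,Y_r)$, and let $S=(W,X_1,\dots,X_r)$. The violation of $A\perp B\mid S$ is
$$D=\sum_s P(s)\sum_{a,b}\big|P(a,b\mid s)-P(a\mid s)P(b\mid s)\big|.$$

Unless stated otherwise, $D$ refers to (1), where it equals $\mathbb E\,|\mathrm{Cov}(T_2,Y_1\mid T_1,X_1,X_2)|$. Requiring $D\ge\varepsilon$ of a confounded model is a quantitative form of faithfulness.

**Number of environments needed** Let $K^*(d,N)$ be the smallest $K$ for which, whatever $\nu$ is, some test has both of the following properties under Assumptions 1 and 2:

- it rejects every unconfounded model with probability at most $\alpha$;
- it rejects every model with $D\ge\varepsilon$ with probability at least $1-\alpha$.

The test may use the $KN$ observations in any way.

## 3 Related work

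Independencies across observations were introduced for causal discovery by Guo et al. [2023] and for detecting confounding by Karlsson and Krijthe [2023]. Later methods look for dependence between mechanism shifts [Mameche et al., 2024, Nanavati et al., 2026]. Karlsson and Krijthe [2025] fit the mechanisms in each environment and test the fitted parameters. This requires more observations per environment than features, which means $N>d$ for unrestricted strata.

Conditional independence cannot be tested uniformly with a continuous conditioning variable [Shah and Peters, 2020]. For binary variables and $n$ conditioning values, Canonne et al. [2018] proved that order $n^{6/7}$ samples are necessary and sufficient at fixed separation. Applied to (1), their test uses order $d^{12/7}$ environments. We borrow their quartic measure of dependence and their idea of matching three moments along a line of tables. Zeng et al. [2024] study effect estimation with many strata.

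Testing from many heterogeneous sources is studied by Levi et al. [2013] and Garg et al. [2023], and learning from many small batches by Kong et al. [2020]. Huang et al. [2018] show that order $d$ pairs are necessary and sufficient to learn a $d\times d$ probability matrix of bounded rank, which is close to our case $N=2$. Our term $d/N^2$ parallels the threshold for bipartite block models [Florescu and Perkins, 2016], and our use of Grothendieck's inequality follows Guédon and Vershynin [2016]. We know of no earlier result on how the cost of (1) depends jointly on $d$ and $N$.

## 4 Determining the number of environments needed

Define
$$\kappa=\kappa(d,N)=1+\frac d{N^2}+\frac{d^{3/4}}N .$$

**Theorem 1.** *Let $C\ge1$, $0<\alpha\le1/4$ and $0<\varepsilon\le1/324$. There is a constant $L$, polynomial in $C$, $1/\alpha$ and $1/\varepsilon$, such that for all $d\ge1$ and $N\ge2$,*
$$\kappa/3\;\le\;K^*(d,N)\;\le\;L\kappa .$$

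*Proof sketch.* An environment shares strata with the other environments about $KN^2/d$ times. When this number is small, varying mechanisms can look constant. When it is large, these coincidences tell us which environments are similar enough to be pooled. After pooling, we still need strata that contain four observations, because with three a confounder can be imitated by differences between strata. This requires $KN$ of order $d^{3/4}$. Appendices B.1 and B.2 give the full proof. ∎

The theorem describes three regimes, shown here up to constants.

| Environment size | Environments needed | Total observations |
|---|---|---|
| $2\le N\le d^{1/4}$ | $d/N^2$ | $d/N$ |
| $d^{1/4}\le N\le d^{3/4}$ | $d^{3/4}/N$ | $d^{3/4}$ |
| $N\ge d^{3/4}$ | $1$ | $N$ |

At first, the number of environments falls quadratically in their size. In the middle regime only the total matters. In the last regime, the covariates no longer affect the order of the number of environments. At $N=d^{1/4}$ the test succeeds even though, in the entire dataset, the expected number of pairs sharing both an environment and a stratum is bounded.

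**Independencies among more than two observations** A confounder that escapes (1) may still violate a longer statement, such as
$$T_r\perp(Y_1,\dots,Y_{r-1})\mid T_1,\dots,T_{r-1},X_1,\dots,X_r. \tag{2}$$
This conditions on $d^r$ combinations of strata, yet the exponents do not change.

**Theorem 2.** *Fix $r\ge2$, any independence as in Definition 1, and $\alpha,\varepsilon\in(0,1)$. There is a constant $L$, polynomial in $C$, $1/\alpha$ and $1/\varepsilon$, with the following property. Under Assumption 2, if $N\ge r$ and $K\ge L\kappa$, then Algorithm 1 distinguishes $D=0$ from $D\ge\varepsilon$ with both error probabilities at most $\alpha$.*

### 4.1 Role of the assumptions

**Violation of Assumption 1: dependent mechanisms** Theorem 2 does not use this assumption. It is needed only to read a rejection as evidence of confounding. The lower bounds use models that satisfy it, with a binary $U$ and treatment probabilities in $[1/12,11/12]$. Knowing this much causal structure therefore does not improve the rate.

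**Violation of Assumption 2: unbounded covariate shift** If environments may concentrate on different strata, at least $\sqrt d$ of them are needed however large $N$ is (Remark 1). Some overlap is thus necessary for the full exchange in Theorem 1.

### 4.2 Testing the independence with few environments

We first flatten $\nu$ as in Diakonikolas and Kane [2016]. Divide stratum $x$ into $\max(1,\lceil d\nu(x)\rceil)$ parts, and assign each of its observations to a uniformly random part. This preserves $D$ and gives between $d$ and $2d$ strata, each of probability at most $C/d$. After renaming $d$ and doubling $C$, we may assume that $P_E(X=x)\le C/d$.

Write $z=(x,\ell)$ with *label* $\ell=(t,y)$, and let $\mathcal Z$ be the set of these $m=4d$ values. Then $f_E=mP_E$ takes values in $[0,M]$, where $M=4C$. We write $\operatorname{avg}$ for a uniform average and set $\|F\|^2=\operatorname{avg}F^2$ for any array $F$. A matrix acts as the operator $(Gv)(i)=\operatorname{avg}_jG(i,j)v(j)$, so that $\|G\|_{\rm op}\le\|G\|$.

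**A quartic measure of dependence** The rescaled law of $r$ observations is $q(z_1,\dots,z_r)=\mathbb E\prod_jf_E(z_j)$. Fixing the strata $\mathbf x\in[d]^r$ leaves a table $q_{\mathbf x}$ indexed by $r$ labels. Using its marginal sums, define
$$\Phi(q)=\operatorname{avg}_{\mathbf x}\sum_{a,b,w}\big[q_{\mathbf x}(a,b,w)\,q_{\mathbf x}(w)-q_{\mathbf x}(a,w)\,q_{\mathbf x}(b,w)\big]^2 .$$

For the sampled environments, let $q_K=\operatorname{avg}_kf_k^{\otimes r}$. For four labels and $\mathbf k\in[K]^4$, let
$$Q_{\ell^1\ell^2\ell^3\ell^4}(\mathbf k)=\operatorname{avg}_x\prod_{i=1}^4f_{k_i}(x,\ell^i).$$
Expanding the square shows that $\Phi(q_K)$ is a fixed linear combination of terms
$$\operatorname{avg}_{\mathbf x}\prod_{i=1}^4q_K\big((x_1,\ell^i_1),\dots,(x_r,\ell^i_r)\big)=\operatorname{avg}_{\mathbf k}\prod_{j=1}^rQ_{\ell^1_j\ell^2_j\ell^3_j\ell^4_j}(\mathbf k). \tag{3}$$
Each factor on the right involves a single stratum. This is why $r$ does not enter the exponents.

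**Pooling similar environments** The empirical versions of the $Q$ are too sparse to be multiplied, so we smooth them first. Given a square matrix $\hat G$, let $\tilde G$ be its nearest point in $\|\cdot\|$ in the convex set
$$\mathcal H=\{H\succeq0:\ H(i,i)\le M^2\text{ for all }i\}.$$
The *smoother* of $\hat G$ is the operator $\Pi=\tilde G(\tilde G+\lambda\,\mathrm{Id})^{-1}$.

> **Algorithm 1: Testing a cross-sample independence**
>
> *Input:* the data, $\varepsilon$, and an accuracy $\gamma\in(0,1)$ chosen in Appendix B.2. Set $\lambda=\gamma^2$ and $J=\lceil\gamma^{-4r-10}\rceil$.
>
> **If $\min(N,d)\ge J^2$, smooth over environments.**
> 1. Keep only $K=\lceil J\kappa\rceil$ environments. Split each into two samples of size $\lfloor N/2\rfloor$. Let $\hat f_k$ and $\check f_k$ be $m$ times their empirical distributions.
> 2. Set $\hat G(k,k')=\operatorname{avg}_z\hat f_k(z)\hat f_{k'}(z)$ for $k\ne k'$, with zero diagonal. Let $\Pi$ be its smoother.
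> 3. Compute each $\hat Q$ as $Q$ with $\check f$ in place of $f$, and set entries with a repeated environment to zero.
> 4. Clip each $\Pi^{\otimes4}\hat Q$ to $[0,M^4]$ and substitute it in (3) to obtain $\hat\Phi$.
>
> **Otherwise, smooth over $\mathcal Z$.**
> 1. Split the environments into two groups of size $\lfloor K/2\rfloor$.
> 2. Let $\hat G$ be $m^2$ times the empirical law of $(Z_1,Z_2)$ in the first group. Let $\Pi$ be its smoother.
> 3. Let $\hat q$ be $m^r$ times the empirical law of $(Z_1,\dots,Z_r)$ in the second group.
> 4. Clip $\Pi^{\otimes r}\hat q$ to $[0,M^r]$ and apply $\Phi$ to obtain $\hat\Phi$.
>
> **Reject** if $\hat\Phi>\varepsilon^4/2$.

The projection is a semidefinite program. The remaining steps are counting and linear algebra, so the running time is polynomial for fixed $r$.

## 5 Comparisons

**Fisher's method needs a linear number of observations** The procedure of Karlsson and Krijthe [2023] forms $n_c=\lfloor N/2\rfloor$ disjoint batches, each containing one pair from every environment. It applies an independence test to each batch and obtains p-values $p_b$. It rejects when $-2\sum_b\log p_b$ exceeds the $1-\alpha$ quantile of $\chi^2_{2n_c}$.

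**Theorem 3.** *Suppose that the test applied to a batch returns a valid p-value under every unconfounded model with uniform $X$. Then some confounded model with uniform $X$ and $D=1/324$ is rejected by this procedure with probability at most*
$$\alpha+c\,(KN/d)^{1/4},$$
*where $c$ is an absolute constant.*

At $N=d^{3/4}$, the procedure therefore needs at least order $d^{1/4}$ environments, whereas a bounded number suffices. A better independence test cannot close this gap.

**Checking an adjustment set can be cheaper than using it** The exponent $3/4$ in Theorem 1 is the same for every small $\varepsilon$. For estimating the adjusted effect, the exponent approaches one as the required accuracy increases. The following adapts the moment-matching bound of Zeng et al. [2024] to Assumption 2.

**Proposition 1.** *Consider unconfounded models with uniform $X$ and treatment probabilities in $[1/4,3/4]$. For every integer $j\ge2$ there is $\delta_j>0$ such that, for large $d$, estimating the average treatment effect within $\delta_j$ with probability $3/4$ in all these models requires $KN\ge d^{1-1/j}/2$.*

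## 6 Discussion

Part of the demand for environments is inherent: with two observations per environment, every test needs order $d$ of them. With larger environments the demand falls faster than pair-splitting allows, and it becomes bounded well before any single environment's mechanisms can be estimated.

Our result is sharp in $d$ and $N$, but we do not determine the optimal dependence on $\varepsilon$ or $C$. The constant $L$ is very large and we report no simulations. Algorithm 1 establishes what is statistically possible and would need calibration before practical use.

**Societal impact** The lower bounds matter when a negative test result is used to support a treatment decision. With too few environments for the chosen adjustment set, every valid test can miss a confounder that accounts for the whole estimated effect.

# Appendix

Appendix A lists open questions, and Appendix B proves all the results.

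## A Future Work

Three questions remain. The first is the sharp dependence on $\varepsilon$. The second is the rate when $\nu$ is unknown, where the heavy strata used by Canonne et al. [2018] may raise the exponent $3/4$. The third is the rate when environments have very different sizes.

## B Proofs

### B.1 Proof of Theorem 1

The upper bound is the case $r=2$ of Theorem 2. For the lower bound, we place one prior on unconfounded models and another on models with $D\ge1/324$. If a test has both errors at most $1/4$, the two resulting laws of the data have total variation distance at least $1/2$.

**A family of models** Fix $v\in\{\pm1\}^d$ and $s\in\{-2,\dots,2\}^d$. Let $X$ be uniform on $[d]$, and let $U$ be an independent uniform sign. Each environment draws a uniform sign $\xi$, which enters only the treatment mechanism:
$$\mathbb E[T\mid X=x,U,\xi]=\frac{2\xi v_x+s_x+U}{6},\qquad \mathbb E[Y\mid X=x,U,T]=\frac{s_x+(1-s_x^2)U}{6}.$$
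Both means lie in $[-5/6,5/6]$. Assumptions 1 and 2 hold with uniform $\nu$. Averaging over $U$ gives
$$P_\xi(t,y\mid x)=\frac14\Big[1+t\,\frac{2\xi v_x+s_x}{6}+y\,\frac{s_x}{6}+ty\,\frac{1+2\xi v_xs_x}{36}\Big]. \tag{4}$$
This is affine in $s_x$. If every $s_x$ is $\pm1$, then $U$ has no effect on $Y$ and the model is unconfounded.

To compute $D$, put $a=1+ts_x/6$, so that $P(T_1=t\mid X_1=x)=a/2$. By (4),
$$\mathrm{Cov}(\xi v_x,Y_1\mid T_1=t,X_1=x)=\frac1{a^2}\Big[a\,\frac{ts_x}{18}-\frac t3\Big(\frac{s_x}6+\frac t{36}\Big)\Big]=\frac{s_x^2-1}{108\,a^2}.$$
Given $\xi$, the two observations are independent, and $\mathbb E[T_2\mid\xi,X_2]$ has slope $\pm1/3$ in $\xi$. Hence
$$D=\operatorname{avg}_x\frac{|s_x^2-1|}{324\,(1-s_x^2/36)} .$$
Thus $D\ge1/324$ if every $s_x\in\{0,\pm2\}$, with equality when $s\equiv0$.

**The term $d^{3/4}/N$** Set $v\equiv1$ and draw the $s_x$ independently. Under the null prior they are uniform signs. Under the alternative prior they equal $-2,0,2$ with probabilities $1/8,3/4,1/8$. Both laws have first three moments $0,1,0$.

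Condition on all environment signs and all covariates, whose law is the same under both priors. Different strata are then independent. In a stratum with $j$ observations, the probability of any pattern of labels is the mean of a polynomial in $s_x$ of degree at most $j$, by (4). So the two conditional laws agree unless some stratum has at least four observations. The total variation distance is therefore at most $(KN)^4/(24d^3)$, which forces $K\ge d^{3/4}/N$.

**The term $d/N^2$** We use random signs as in Paninski [2008]. Under the alternative, set $s\equiv0$ and draw $v$ uniformly. Under the null, every environment has the law
$$P_0(x,t,y)=\frac{1+ty/36}{4d}.$$
This is an unconfounded model in which $T$ is a fair coin and $\mathbb E[Y\mid T]=T/36$. Under the alternative, the treatment has no effect.

Relative to $P_0$, one observation has likelihood ratio $1+\xi v_Xh$, where $h=(T/3)/(1+TY/36)$. Under $P_0$, the variable $h$ is independent of $X$, with mean zero and $\beta:=\mathbb E_0h^2<1/8$. Hence
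$$\mathbb E_0\big[(1+\xi v_Xh)(1+\xi'v'_Xh)\big]=1+\xi\xi'\beta\rho,\qquad \rho=\operatorname{avg}_xv_xv'_x. \tag{5}$$
For independent uniform $v$ and $v'$ we have $\mathbb Ee^{u\sqrt d\rho}\le e^{u^2/2}$. Integrating over $u\sim\mathrm{Normal}(0,\theta)$ gives
$$\mathbb Ee^{\theta d\rho^2/2}\le(1-\theta)^{-1/2},\qquad 0\le\theta<1. \tag{6}$$

By (5), the $\chi^2$-divergence of the alternative mixture from the null satisfies
$$1+\chi^2=\mathbb E\Big[\frac{(1+\beta\rho)^N+(1-\beta\rho)^N}{2}\Big]^K\le\mathbb E\cosh(N\beta\rho)^K\le\mathbb Ee^{KN^2\beta^2\rho^2/2}.$$
If $KN^2\le d$, then (6) bounds this by $(63/64)^{-1/2}$. The total variation distance is then at most $\sqrt{\chi^2}/2<1/2$. This forces $K>d/N^2$.

Together with $K\ge1$, the two bounds give $K^*\ge\kappa/3$. ∎

**Remark 1.** Without Assumption 2, let each environment occupy one uniformly random stratum. As the alternative, use (4) with $s\equiv0$ and $v\equiv1$, so that $D=1/324$. As the null, draw one sign $\xi_x$ per stratum and use the same table with $\xi=\xi_x$, factorized as $P(t\mid x)P(y\mid t,x)$. The two laws agree unless two environments share a stratum, which has probability at most $K^2/(2d)$. Hence $K\ge\sqrt d$ for every $N$.

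**Remark 2.** The lower bound also holds for (2), with a smaller $\varepsilon$ depending on $r$. Our null models satisfy (2). In our alternatives, the conditional covariance of $T_r$ and $Y_1$ is the product of their two slopes in $\xi$ and the conditional variance of $\xi$. The slopes are the same as for $r=2$. The variance is bounded below in terms of $r$, because treatment probabilities lie in $[1/12,11/12]$.

### B.2 Proof of Theorem 2

In this subsection, $\lesssim$ hides a factor $c_rM^{c_r}$, where $c_r$ depends only on $r$.

**Lemma 1.** *If $D=0$ then $\Phi(q)=0$, and in general $\Phi(q)\ge D^4$. For arrays $q,q'$ with entries in $[0,M^r]$, we have $|\Phi(q)-\Phi(q')|\lesssim\|q-q'\|$.*

*Proof.* Let $\delta=q_{\mathbf x}(a,b,w)-q_{\mathbf x}(a,w)q_{\mathbf x}(b,w)/q_{\mathbf x}(w)$, with $\delta=0$ when $q_{\mathbf x}(w)=0$. Then
$$D=\operatorname{avg}_{\mathbf x}4^{-r}\sum_{a,b,w}|\delta|,\qquad \Phi(q)=\operatorname{avg}_{\mathbf x}\sum_{a,b,w}q_{\mathbf x}(w)^2\delta^2 .$$
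This gives the first claim. There are at most $4^r$ triples $(a,b,w)$, and $|\delta|\le q_{\mathbf x}(w)$, so Jensen's inequality gives $D^4\le\Phi(q)$. The last claim holds because a fixed quartic polynomial is Lipschitz on a bounded cube. ∎

For a matrix $\Delta$ indexed by a finite set $I$ and a rectangle $R=I_1\times I_2\subseteq I^2$, write
$$\Delta(R)=|I|^{-2}\sum_{(i,j)\in R}\Delta(i,j),\qquad \|\Delta\|_\square=\max_R|\Delta(R)|.$$
We use Grothendieck's inequality in the following form [see Alon and Naor, 2006]. For vectors $u_i$ of norm at most one in a real Hilbert space,
$$\big|\operatorname{avg}_{i,j}\Delta(i,j)\langle u_i,u_j\rangle\big|\le8\|\Delta\|_\square. \tag{7}$$

**Lemma 2.** *Let $\omega$ be a random variable, let $0\le g(i,\omega)\le M$ for $i\in I$, and let $G(i,j)=\mathbb E_\omega[g(i,\omega)g(j,\omega)]$. Let $\Pi$ be the smoother of any matrix $\hat G$, and put $\eta=\|\hat G-G\|_\square$.*

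*(a) We have $\|\Pi\|_{\rm op}\le1$ and $|\Pi(i,j)|\le M^2/\lambda$.*

*(b) Let $F:I^p\to\mathbb R$. Suppose that, in each argument with the others fixed, $F$ has the form $\mathbb E_\omega[g(\cdot,\omega)h(\omega)]$ with $|h|\le h_0$. Then*
$$\|F-\Pi^{\otimes p}F\|\le p\,h_0\big(\lambda+4M\sqrt\eta\big)^{1/2}.$$

*Proof.* We have $0\preceq\Pi\preceq\mathrm{Id}$ and $\Pi\preceq\tilde G/\lambda$. The entries of a positive semidefinite matrix are bounded by its largest diagonal entry, which gives (a).

Both $G$ and $\tilde G$ lie in $\mathcal H$, so both are Gram matrices of vectors of norm at most $M$. The projection inequality for a convex set and (7) give
$$\|\tilde G-G\|^2\le\operatorname{avg}\big[(\hat G-G)\cdot(\tilde G-G)\big]\le16M^2\eta,$$
where the product is entrywise.

Define $(\Gamma h)(i)=\mathbb E_\omega[g(i,\omega)h(\omega)]$, so that $\Gamma\Gamma^*=G$. Then
$$\|(\mathrm{Id}-\Pi)\Gamma\|_{\rm op}^2=\|(\mathrm{Id}-\Pi)G(\mathrm{Id}-\Pi)\|_{\rm op}\le\|G-\tilde G\|+\sup_{u\ge0}\frac{\lambda^2u}{(u+\lambda)^2}\le4M\sqrt\eta+\lambda .$$
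Let $\Pi_i$ denote $\Pi$ acting on argument $i$. By the assumed form of $F$, we get $\|(\mathrm{Id}-\Pi_i)F\|\le h_0(\lambda+4M\sqrt\eta)^{1/2}$. Part (b) follows from (a) and the identity
$$\mathrm{Id}-\Pi^{\otimes p}=\sum_{i=1}^p\Pi_1\cdots\Pi_{i-1}(\mathrm{Id}-\Pi_i).\qquad∎$$

The next two lemmas concern the first branch of the algorithm. They hold conditionally on $P_1,\dots,P_K$, which makes all observations independent. Put $n=K\lfloor N/2\rfloor\ge KN/3$ and $G(k,k')=\operatorname{avg}_zf_k(z)f_{k'}(z)$.

**Lemma 3.** $\displaystyle \mathbb E\|\hat G-G\|_\square\lesssim\frac1K+\Big(\frac d{KN^2}+\frac Kd\Big)^{1/2}.$

*Proof.* The mean of $\hat G$ agrees with $G$ off the diagonal, so $\|\mathbb E\hat G-G\|_\square\le M^2/K$. Let $\Delta=\hat G-\mathbb E\hat G$. Counts of coincidences have heavy upper tails, so we first bound only the downward deviations.

Fix a rectangle $R$. Then $\hat G(R)=mn^{-2}\sum_zV_z$. Here $V_z$ counts the ordered pairs of first-sample observations that both equal $z$ and come from distinct environments $(k,k')\in R$.

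We use these facts about negative association [Joag-Dev and Proschan, 1983]:

- It holds for multinomial vectors and is preserved under independent unions.
- It is preserved by taking nondecreasing functions of disjoint sets of coordinates.
- It implies $\mathbb E\prod_z\phi_z(V_z)\le\prod_z\mathbb E\phi_z(V_z)$ for nonnegative nonincreasing $\phi_z$.

Each $V_z$ is a nondecreasing function of the indicators that observations equal $z$. So the $V_z$ are negatively associated. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we obtain for $\theta\ge0$
$$\mathbb E\exp\Big(-\theta\sum_z(V_z-\mathbb EV_z)\Big)\le\exp\Big(\frac{\theta^2}2\sum_z\mathbb EV_z^2\Big).$$

Let $n_z$ count the first-sample observations equal to $z$, and put $\mu=nM/m$. The $j$th factorial moment of $n_z$ is at most $\mu^j$. As $V_z\le n_z(n_z-1)$,
$$\mathbb EV_z^2\le\mu^4+4\mu^3+2\mu^2\le4(\mu^2+\mu^4).$$
Thus $\mathbb Ee^{-\theta\Delta(R)}\le e^{\theta^2\sigma^2/2}$ for all $\theta\ge0$, where
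$$\sigma^2=4m^3n^{-4}(\mu^2+\mu^4)\lesssim d/n^2+1/d.$$
Let $\zeta=\max_R(-\Delta(R))$, which is nonnegative because $R$ may be empty. There are at most $4^K$ rectangles, so $\mathbb E\zeta\le\sigma\sqrt{2K\log4}$.

The complement of a rectangle is a disjoint union of two rectangles. Hence $\|\Delta\|_\square\le\Delta([K]^2)_++2\zeta$. Since $\Delta([K]^2)$ has mean zero, its positive and negative parts have the same mean, which is at most $\mathbb E\zeta$. Therefore $\mathbb E\|\Delta\|_\square\le3\,\mathbb E\zeta$, and the claim follows. ∎

**Lemma 4.** *Conditionally also on the first samples, each $\hat Q$ satisfies*
$$\mathbb E\big\|\Pi^{\otimes4}(\hat Q-Q)\big\|^2\lesssim\frac1K+\lambda^{-8}\Big(\frac1n+\frac{d^3}{n^4}\Big).$$

*Proof.* We have $\mathbb E\hat Q(\mathbf k)=Q(\mathbf k)$ when the four environments are distinct. The other entries form a fraction at most $6/K$. By Lemma 2(a), the squared bias is at most $6M^8/K$.

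Each entry of $\Pi^{\otimes4}\hat Q$ has the form
$$\frac{m^4}{d\,n^4}\sum_\iota w_\iota I_\iota .$$
Here $\iota$ ranges over ordered quadruples of second-sample observations from distinct environments. The weights are fixed and satisfy $|w_\iota|\le(M^2/\lambda)^4$. The indicator $I_\iota$ requires the four observations to share a stratum and carry the prescribed labels.

Disjoint quadruples are independent. For $1\le j\le4$, there are $O(n^{8-j})$ pairs of quadruples sharing exactly $j$ observations. For such a pair, $I_\iota I_{\iota'}=1$ forces $8-j$ observations into one stratum. Both $\mathbb E[I_\iota I_{\iota'}]$ and $\mathbb EI_\iota\,\mathbb EI_{\iota'}$ are at most $\min(1,C/d)^{7-j}$, and hence so is the absolute covariance. The variance of each entry is therefore
$$\lesssim\lambda^{-8}\frac{d^6}{n^8}\sum_{j=1}^4n^{8-j}d^{j-7}=\lambda^{-8}\sum_{j=1}^4\frac{d^{j-1}}{n^j}\lesssim\lambda^{-8}\Big(\frac1n+\frac{d^3}{n^4}\Big).\qquad∎$$

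*Proof of Theorem 2.* Suppose that at least $2J^5\kappa$ environments are available. We show that $\mathbb E|\hat\Phi-\Phi(q)|\lesssim\gamma$ in both branches.

**Smoothing over environments** Here $\min(N,d)\ge J^2$, and the number of environments kept satisfies $J\kappa\le K\le2J\kappa$. Consequently,
$$\frac1K\le\frac1J,\qquad \frac d{KN^2}\le\frac1J,\qquad \frac Kd\le2J\Big(\frac1d+\frac1{N^2}+\frac1N\Big)\le\frac6J,\qquad n\ge\frac{Jd^{3/4}}3 .$$
Lemma 3 gives $\mathbb E\eta\lesssim J^{-1/2}$ for $\eta=\|\hat G-G\|_\square$.

Apply Lemma 2 with $I=[K]$, with $\omega$ uniform on $\mathcal Z$, and with $g(k,z)=f_k(z)$. In its $i$th argument, each $Q$ has the required form, with
$$h(x,\ell)=4\cdot\mathbf 1\{\ell=\ell^i\}\prod_{i'\ne i}f_{k_{i'}}(x,\ell^{i'})\le4M^3 .$$
Combining Lemmas 2(b) and 4 with Jensen's inequality gives
$$\mathbb E\|\Pi^{\otimes4}\hat Q-Q\|\lesssim\gamma+J^{-1/8}+\gamma^{-8}J^{-1/2}\lesssim\gamma,$$
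because $J\ge\gamma^{-18}$.

Clipping does not increase this error, and products of bounded factors are Lipschitz. So (3) yields $\mathbb E|\hat\Phi-\Phi(q_K)|\lesssim\gamma$. Each entry of $q_K$ is an average of $K$ independent variables in $[0,M^r]$, so $\mathbb E\|q_K-q\|\le M^rK^{-1/2}\lesssim\gamma$. Lemma 1 completes this case.

**Smoothing over $\mathcal Z$** Here $\min(N,d)<J^2$, so $\kappa\ge d/J^4$ and $K\ge2Jd$. Apply Lemma 2 with $I=\mathcal Z$, with $\omega$ a random environment, and with $g(z,E)=f_E(z)$.

Now $\eta$ is the largest error of the empirical law of $(Z_1,Z_2)$ over at most $4^m$ rectangles. Hoeffding's inequality gives $\mathbb E\eta\lesssim\sqrt{d/K}\le J^{-1/2}$. The array $q$ has the required form with $h_0=M^{r-1}$, so
$$\mathbb E\|q-\Pi^{\otimes r}q\|\lesssim\gamma+J^{-1/8}.$$

Given the first group of environments, the entry
$$(\Pi^{\otimes r}\hat q)(z_1,\dots,z_r)=\operatorname{avg}_k\prod_{j=1}^r\Pi\big(z_j,Z^{(k)}_j\big)$$
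is an average of $\lfloor K/2\rfloor\ge J$ independent terms. They are bounded by $(M^2/\lambda)^r$, and their mean is the corresponding entry of $\Pi^{\otimes r}q$. Hence
$$\mathbb E\|\Pi^{\otimes r}\hat q-q\|\lesssim\gamma+J^{-1/8}+\gamma^{-2r}J^{-1/2}\lesssim\gamma .$$
Clipping and Lemma 1 complete this case.

**Conclusion** We have shown that $\mathbb E|\hat\Phi-\Phi(q)|\le c_rM^{c_r}\gamma$ for some $c_r\ge1$. Choose $\gamma=\alpha\varepsilon^4/(2c_rM^{c_r})$. By Markov's inequality, $|\hat\Phi-\Phi(q)|<\varepsilon^4/2$ with probability at least $1-\alpha$. On that event the decision is correct by Lemma 1. Flattening at most doubles $\kappa$, so $L=4J^5$ suffices. ∎

### B.3 Proof of Theorem 3

We use $P_0$ and the alternatives with $s\equiv0$ and uniform $v$ from Appendix B.1. All constants here are absolute. We may assume $K\le d$, since otherwise the claim is trivial.

**One batch** Given $\omega=(v,\xi_1,\dots,\xi_K)$, the batches are i.i.d. Let $\Lambda_\omega$ be the likelihood ratio of one batch relative to $P_0$. We claim that every function $g$ of a batch and of independent auxiliary randomness satisfies
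$$\operatorname{avg}_\omega\big|\mathbb E_0[(\Lambda_\omega-1)g]\big|^2\le c_1\frac Kd\,\mathbb E_0|g|^2. \tag{8}$$

The best constant in (8) is the operator norm of the kernel $\mathbb E_0[(\Lambda_\omega-1)(\Lambda_{\omega'}-1)]$. By (5), this kernel equals
$$\prod_{k=1}^K(1+\xi_k\xi'_k\beta\rho)^2-1 .$$
It depends only on the coordinatewise product $\omega\omega'$, so its eigenvalues are its Fourier coefficients on $\{\pm1\}^{d+K}$.

Consider the character made of $j$ environment signs and $v_H=\prod_{x\in H}v_x$, where $H\subseteq[d]$. Writing now $\rho=\operatorname{avg}_xv_x$, its coefficient is
$$\mathbb E\Big[v_H\Big((2\beta\rho)^j(1+\beta^2\rho^2)^{K-j}-\mathbf 1\{j=0\}\Big)\Big].$$
We bound it using three facts. First, $|\mathbb E[v_H\rho]|\le1/d$. Second,
$$0\le(1+\beta^2\rho^2)^{K-j}-1\le K\rho^2e^{d\rho^2/64}.$$
Third, $\mathbb E[\rho^2e^{d\rho^2/64}]=O(1/d)$, by (6) and $d\rho^2\le4e^{d\rho^2/4}$.

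For $j=0$ and $j=1$, these facts bound the coefficient by $O(K/d)$. For $j\ge2$, we have $|2\beta\rho|^j\le\rho^2$ and $(1+\beta^2\rho^2)^{K-j}\le e^{d\rho^2/64}$, so the coefficient is $O(1/d)$. This proves (8).

**Combining the batches** Replace each p-value by its randomized probability integral transform under $P_0$. The result is exactly uniform under $P_0$. By validity it is no larger than the original p-value, so the replacement can only increase the rejection probability.

Put $\varphi_b=-\log p_b-1$, which has mean zero and variance one under $P_0$. The procedure rejects when $\Sigma=n_c^{-1/2}\sum_b\varphi_b$ exceeds its $1-\alpha$ quantile under $P_0$.

Apply (8) to $g=e^{\mathrm i\theta\varphi_1/\sqrt{n_c}}-1$, for which $\mathbb E_0|g|^2\le\theta^2/n_c$. For complex numbers in the unit disc, $|u^{n_c}-u'^{n_c}|\le n_c|u-u'|$. It follows that the characteristic functions of $\Sigma$ under the alternative mixture and under $P_0$ differ by at most $|\theta|\delta$, where $\delta=(c_1Kn_c/d)^{1/2}$.

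Under $P_0$, the variable $\Sigma$ is a standardized gamma variable of integer shape, whose density is at most one. Let $F$ and $F_0$ be the two distribution functions, with characteristic functions $\hat F$ and $\hat F_0$. Esseen's smoothing inequality [Feller, 1971, XVI.3] gives, for every $\tau>0$,
$$\sup|F-F_0|\le\frac1\pi\int_{-\tau}^{\tau}\frac{|\hat F(\theta)-\hat F_0(\theta)|}{|\theta|}\,d\theta+\frac{24}{\pi\tau}\le\frac{2\tau\delta}{\pi}+\frac{24}{\pi\tau}.$$
Take $\tau=\delta^{-1/2}$. The rejection probability averaged over $v$ is then at most $\alpha+c(KN/d)^{1/4}$, so the same bound holds for at least one $v$. ∎

### B.4 Proof of Proposition 1

Let all environments be identical, with
$$P(T=1\mid x)=\pi_x,\qquad P(Y=1\mid T=1,x)=\frac1{8\pi_x},\qquad P(Y=1\mid T=-1,x)=\frac12 .$$
The table $P(t,y\mid x)$ is affine in $\pi_x$. The average treatment effect is $\operatorname{avg}_x1/(4\pi_x)-1$.

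Draw $\pi_x=1/4+i_x/(2j)$ independently. Here $i_x$ is $\mathrm{Binomial}(j,1/2)$, conditioned to be even under one prior and odd under the other. For any function of $\pi_x$, the difference between its two means is a fixed nonzero multiple of its $j$th finite difference. This vanishes for polynomials of degree below $j$. It does not vanish for $1/\pi$, whose $j$th derivative has constant sign.

As in Appendix B.1, the two laws of the data agree unless some stratum has at least $j$ observations. If $KN\le d^{1-1/j}/2$, their total variation distance is at most $(KN)^j/(j!\,d^{j-1})\le1/8$.

By Chebyshev's inequality, the effect concentrates at two different values under the two priors as $d\to\infty$. Let $\delta_j$ be a third of their distance. An estimator with the stated accuracy would separate the priors with both errors at most $1/4+o(1)$. This contradicts the bound on total variation for large $d$. ∎
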